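# Convexity of Value-at-Risk Constrained Programs with Correlated Gaussian Losses: A Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

We study value-at-risk (VaR) constraints on the largest of $m$ linear losses, that is, joint chance constraints $\Pr\{\xi_i^Tx\le1,\ i=1,\dots,m\}\ge1-\alpha$. The rows $\xi_i$ are jointly Gaussian with a nonsingular covariance matrix. Earlier convexity results require either a special dependence structure or a risk level that decays with the dimension. Let $\delta$ be the smallest eigenvalue of the joint covariance matrix of the individually whitened rows, and let $\kappa$ bound the normalized means on the decision set ($\kappa=0$ for centered rows). We prove that the feasible set is convex whenever $\alpha<\exp\{-11(1+\kappa)^2/\delta\}$, for any number of rows and variables. We also prove that this exponent is optimal, up to a universal factor, when it is large. Below the threshold, every Karush–Kuhn–Tucker point is globally optimal, whereas the conditional value-at-risk approximation leaves at least half of the risk budget unused. If $\delta$ is not controlled, the worst-case threshold for centered rows is $e^{-\Theta(m)}$.

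*Keywords:* value-at-risk; joint chance constraints; eventual convexity; Ehrhard's inequality; Monte Carlo

## 1. Introduction

Decisions in finance and engineering often have to keep several uncertain losses within their limits with high probability. Such requirements are commonly written with the value-at-risk, $\mathrm{VaR}_{1-\alpha}(\eta):=\inf\{v:\Pr\{\eta\le v\}\ge1-\alpha\}$. This leads to the model

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad \mathrm{VaR}_{1-\alpha}(c(x,\xi))\le0,\qquad c(x,\xi):=\max_{1\le i\le m}\xi_i^Tx-1. \tag{1}$$

Here $X\subset\mathbb R^d$ is convex and compact, $h$ is convex and continuously differentiable, and $\xi_1,\dots,\xi_m$ are the rows of a random technology matrix. Any positive loss limits can be scaled to 1. The constraint is equivalent to

$$p(x):=\Pr\{\xi_i^Tx>1\text{ for some }i\}\le\alpha .$$

Because VaR need not be convex, it is usually replaced by the conditional value-at-risk (CVaR); see Rockafellar and Uryasev (2000) and Nemirovski and Shapiro (2006). Hong, Hu, and Zhang (2014) showed that this replacement can be costly and proposed a sequential remedy. They remarked that a VaR-constrained program is often convex without the modeler knowing it, and they observed that their local method often reaches a global optimum. These observations raise the question of when problem (1) is convex in the first place.

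Even for Gaussian data, the answer has been known only in special cases. A single row gives a convex problem for $\alpha\le1/2$ (Kataoka 1963). Prékopa (1974) extended this to rows whose covariance and cross-covariance matrices are all proportional. Henrion and Strugarek (2008) treated independent rows with arbitrary covariances and proved convexity for all sufficiently small $\alpha$, a property now called eventual convexity. Their threshold does not depend on the number of rows. Later work allows dependence described by suitable copulas (e.g., Zhang and Lisser 2025).

For arbitrarily correlated rows, Guigues and Henrion (2017) noted the lack of a general result. Van Ackooij and Malick (2019) and Laguel et al. (2021) then obtained eventual convexity through the spherical–radial decomposition. For Gaussian data, that argument needs a safety margin that grows like the square root of the dimension. The risk levels it covers are therefore exponentially small in the dimension.

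In this paper we show that the threshold is governed by the strength of the dependence between rows, and that the dimension can be removed from it. Our contributions are as follows. (1) For every nonsingular Gaussian technology matrix, we give an explicit convexity threshold that depends only on a correlation parameter $\delta$ and a mean parameter $\kappa$. (2) We show that its exponent has the optimal order in both parameters. (3) We show that exponential dependence on $m$ is unavoidable when $\delta$ is not controlled. (4) We deduce global optimality guarantees for local methods and for a Monte Carlo procedure.

The paper is organized as follows. In §2 we state the assumptions and examine the limits of two existing approaches. In §3 we establish the threshold and its sharpness. A Monte Carlo procedure is given in §4 and a numerical illustration in §5. Section 6 concludes. All proofs are in the appendix.

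## 2. Conservatism of Existing Approaches

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Write $\mu_i$ and $\Sigma_i$ for the mean and covariance matrix of $\xi_i$, and set

$$\sigma_i(x)=(x^T\Sigma_ix)^{1/2},\qquad \omega_i=(\mu_i^T\Sigma_i^{-1}\mu_i)^{1/2}.$$

**Assumption 1.** *The vector $\xi=(\xi_1,\dots,\xi_m)$ is Gaussian, each $\Sigma_i$ is positive definite, and $\mathrm{Cov}(\xi)\succeq\delta\,\mathrm{diag}(\Sigma_1,\dots,\Sigma_m)$ for some $\delta\in(0,1]$.*

**Assumption 2.** *$X\subset D_\kappa:=\{x:\omega_i\sigma_i(x)\le\kappa\text{ for all }i\}$, where $\kappa\ge0$, and $\kappa>0$ unless all rows are centered.*

Every nonsingular Gaussian distribution satisfies Assumption 1 for some $\delta$, and $\delta=1$ means that the rows are independent. In a factor model, the assumption holds when idiosyncratic noise contributes at least a fraction $\delta$ of each row's covariance. The matrices $\Sigma_i$ may be unrelated and arbitrarily ill conditioned.

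For centered rows, Assumption 2 holds with $\kappa=0$. It also holds if, throughout $X$, we have $\mu_i^Tx\le1$ and the ratio $\mu_i^Tx/\sigma_i(x)$ is at least $1/\kappa$ times its largest possible value $\omega_i$. Corollary 1 gives a version of our result that does not use this assumption.

### 2.1. The CVaR Approximation

Ehrhard (1983) proved that a Gaussian measure $\mathbb G$ satisfies

$$\Phi^{-1}(\mathbb G(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\mathbb G(A))+(1-\lambda)\Phi^{-1}(\mathbb G(B))$$

for convex sets $A,B$ of measure in $(0,1)$ and $\lambda\in[0,1]$. We use the following standard consequence.

**Lemma 1.** *Let $(V_1,\dots,V_m)$ be a nonsingular Gaussian vector. Then $U(y)=\Phi^{-1}(\Pr\{\max_jV_j\le y\})$ is smooth and concave, and $U'\ge(\max_j\mathrm{Var}\,V_j)^{-1/2}$.*

**Proposition 1.** *Suppose that Assumption 1 holds and $\alpha\le1/2$. If $\mathrm{CVaR}_{1-\alpha}(c(x,\xi))\le0$, then $p(x)\le\alpha/2$.*

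Thus the CVaR approximation gives up at least half of the permitted risk on every such instance. When problem (1) is convex, this loss can be avoided.

### 2.2. The Radial Argument

Part (a) of the next proposition is the argument of van Ackooij and Malick (2019), applied after reducing the dimension to $2m$. Part (b) shows that no argument can do substantially better in terms of $m$ and $d$ alone.

**Proposition 2.** *Suppose that the rows are centered and jointly Gaussian.*

*(a) If $\alpha\le\bar\Phi(\sqrt{2m+1})$, then $\{x:p(x)\le\alpha\}$ is convex.*

*(b) For every $n\ge1$, there are a nonsingular instance with $m=8n$ and $d=2$, and a level $\alpha\le4ne^{-n/80}$, for which this set is not convex.*

## 3. Convexity of the VaR Constraint

Throughout this section, let

$$L=\frac{(1+\kappa)^2}{\delta},\qquad z=\sqrt{7+4L},\qquad\bar\alpha=\bar\Phi(z),\qquad\gamma=\frac{\delta}{2-\delta}. \tag{2}$$

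Since $\bar\Phi(z)\ge e^{-z^2}$ for $z\ge2$, we have $\bar\alpha\ge e^{-11L}$.

### 3.1. A Partition Scheme

Suppose that Assumption 1 holds. Fix a point $x\ne0$ and a direction $u\ne0$, and write $\sigma_i=\sigma_i(x)$. We first separate some idiosyncratic noise from the perturbation $\xi_i^Tu$.

**Lemma 2.** *Jointly in distribution over $i=1,\dots,m$,*

$$\xi_i^Tx=\sigma_i(R_i+o_i),\qquad\xi_i^Tu=\sigma_i\big(Y_i(R_i,S_i)+\sqrt\gamma\,b_iE_i\big),$$

*where $Y_i(r,s)=a_i(r+o_i)+b_i(s+o_i')$ and the following hold.*

*(a) The vector $(R,S)\in\mathbb R^{2m}$ is Gaussian with covariance matrix at least $\gamma I$, and each pair $(R_i,S_i)$ is standard bivariate normal. The $E_i$ are independent standard normals, independent of $(R,S)$.*

*(b) The constants satisfy $(a_i,b_i)\ne0$ and $o_i^2+(1-\delta/2)o_i'^2\le\omega_i^2$.*

Let $t_i=1/\sigma_i-o_i$ be the safety margin of row $i$, and define

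$$P(\tau,t)=\Pr\{R_i+\tau Y_i(R_i,S_i)>t_i\text{ for some }i\}.$$

For small $\tau$, $1-P$ is a nonsingular normal distribution function, and its derivatives are bounded uniformly in $t$. Conditioning on the $E_i$ therefore gives

$$u^T\nabla^2p(x)u=\partial_\tau^2P(0,t)+\gamma\sum_ib_i^2H_i,\qquad H_i:=\partial_{t_i}^2P(0,t). \tag{3}$$

Next define

$$Q_i(r,s;q)=\Pr\{R_j\le q_j\ \forall j\ne i\mid R_i=r,\,S_i=s\},\qquad G_i=\phi(r)\phi(s)Q_i.$$

The function $Q_i$ is a nonsingular normal distribution function composed with a linear map. Hence it is positive and smooth, has bounded derivatives, and satisfies $\partial_{q_j}Q_i>0$ for $j\ne i$. It is also log-concave in $(r,s,q)$ (Prékopa 1973). In this notation,

$$H_i=-\int\partial_rG_i(t_i,s;t)\,ds. \tag{4}$$

Given weights $w_1,\dots,w_m>0$, put

$$N=\max_j\,(R_j-t_j)/w_j,$$

and let *cell $i$* be the event that index $i$ attains this maximum. Row weights of this kind were used by Chen et al. (2010) to tighten CVaR approximations. Here they serve to bound the curvature of $p$. On cell $i$, the pair $(R_i,S_i)$ and the variable $R_i$ have the subprobability densities

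$$g_i(r,s)=G_i\Big(r,s;\ t+\frac{r-t_i}{w_i}\,w\Big),\qquad f_i(r)=\int g_i(r,s)\,ds.$$

If we count only violations of row $i$ on cell $i$, we obtain a lower bound for $P(\tau,t)$ that is exact at $\tau=0$. Together with (3), this suggests the quantities

$$T_i(w)=\gamma b_i^2H_i-\int\partial_r(Y_i^2g_i)(t_i,s)\,ds. \tag{5}$$

**Lemma 3.** *For all positive weights, $u^T\nabla^2p(x)u\ge\sum_iT_i(w)$. Moreover, there are positive weights for which $T_1(w)=\dots=T_m(w)$.*

For arbitrary weights, some of the $T_i$ may be negative. After they have been equalized, it suffices to show that one of them is positive. The next lemma describes a cell for which this fails.

**Lemma 4.** *Suppose that $x\in D_\kappa$ and $p(x)\le\bar\alpha$. If $T_i(w)\le0$, then*

$$f_i(r)<e^{z^2/2}f_i(t_i)\qquad\text{for all }r\le t_i.$$

If every cell satisfied this bound, the density of $N$ would grow by a factor less than $e^{z^2/2}$ between zero and the median of $N$. Lemma 1 rules this out for any number of cells, which yields our main estimate.

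**Theorem 1.** *Suppose that Assumption 1 holds. Then $\nabla^2p(x)$ is positive definite at every nonzero $x\in D_\kappa$ with $p(x)\le\bar\alpha$.*

### 3.2. Convexity and Global Optimality

To pass from this local statement to a global one, define, with the convention $0/0=0$,

$$F=\{x\in D_\kappa:p(x)\le\alpha\},\qquad\rho(x)=\max\Big\{\mathrm{VaR}_{1-\alpha}\big(\max_i\xi_i^Tx\big),\ \max_i\frac{\omega_i\sigma_i(x)}{\kappa}\Big\}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\alpha<\bar\alpha$. Then:*

1. *The set $F$ is convex, and $p$ is convex on $F$.*
2. *The function $\rho$ is convex on $\mathbb R^d$, and the feasible set of problem (1) is $\{x\in X:\rho(x)\le1\}$.*
3. *Every local minimizer and every Karush–Kuhn–Tucker (KKT) point of $\min\{h(x):x\in X,\ p(x)\le\alpha\}$ is globally optimal.*

**Corollary 1.** *Suppose that Assumption 1 holds, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Then $\mathrm{VaR}_{1-\alpha}(c(x,\xi))$ is convex in $x$ on $\mathbb R^d$ if*

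$$z_\alpha>\sqrt{7+16/\delta}\quad\text{and}\quad z_\alpha\ge2\max_i\omega_i.$$

*For centered rows, $z_\alpha>\sqrt{7+4/\delta}$ suffices.*

The third property in Theorem 2 applies to any method that reaches a KKT point, such as that of Hong, Yang, and Zhang (2011) under its convergence conditions. Corollary 1 extends the $m$-independent conclusion of Henrion and Strugarek (2008) from independent rows to all nonsingular Gaussian matrices. For independent centered rows, their numerical constant is better than ours.

### 3.3. Sharpness of the Threshold

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. Let $\delta\in(0,1]$, $\kappa\ge0$, and $e^{-c_0L}\le\alpha\le c_0$. Then some instance with $d=4$ satisfies Assumption 1 and has a nonconvex set $F$. If $\kappa=0$, the rows of this instance are centered.*

Let $\alpha^*(\delta,\kappa)$ be the largest number such that $F$ is convex for all smaller $\alpha$, all $m$ and $d$, and all distributions satisfying Assumption 1. Theorems 2 and 3 show that, once $L$ exceeds a universal constant,

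$$c_0\,\frac{(1+\kappa)^2}{\delta}\ \le\ \log\frac1{\alpha^*(\delta,\kappa)}\ \le\ 11\,\frac{(1+\kappa)^2}{\delta}.$$

## 4. A Monte Carlo Approach

Since $\rho$ is convex, standard stochastic approximation yields a global guarantee. We use the randomized smoothing of Flaxman et al. (2005). Let $\rho_n$ be obtained from $\rho$ by replacing the VaR with the $\lceil n(1-\alpha)\rceil$th order statistic of $n$ independent observations. Fix a target $v$ for which $X_v=\{x\in X:h(x)\le v\}$ is nonempty.

**Algorithm (VaR-SA)**

*Step 0.* Choose $x_0\in X_v$, a radius $\varepsilon$, a step size $\eta$, and an iteration count $K$. Set $k=0$.

*Step 1.* Draw a new sample of size $n$ and an independent uniform unit vector $\theta$. Let $x_{k+1}$ be the projection onto $X_v$ of

$$x_k-\frac{\eta d}{2\varepsilon}\big[\rho_n(x_k+\varepsilon\theta)-\rho_n(x_k-\varepsilon\theta)\big]\theta.$$

*Step 2.* Increase $k$ by one. If $k<K$, go to Step 1. Otherwise return $\bar x=K^{-1}\sum_{k<K}x_k$.

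Let $\Delta$ be the diameter of $X$, let $C=\max_{\|x\|=1}\rho(x)$, and let $\bar\sigma$ bound every $\sigma_i$ within distance $\varepsilon$ of $X$. Let $e_n$ be the root mean squared error of the corresponding sample quantile of a standard normal variable. For fixed $\alpha$, it is classical that $e_n=O(n^{-1/2})$.

**Proposition 3.** *Suppose that the conditions of Theorem 2 hold. If $0<\varepsilon\le\Delta$, $\bar\sigma e_n\le C\varepsilon^2/(d\Delta)$, $K\ge(d\Delta/\varepsilon)^2$, and $\eta=\Delta/(2dC\sqrt K)$, then*

$$\mathrm E[\rho(\bar x)]\le\min_{X_v}\rho+4C\varepsilon.$$

Consequently, if $v$ is at least the global optimal value of problem (1), then $h(\bar x)\le v$ and the expected VaR at $\bar x$ is at most $4C\varepsilon$. For fixed $\alpha$, the number of observations is polynomial in $d$, $\Delta$, $\bar\sigma/C$, and $1/\varepsilon$.

## 5. Numerical Illustration

Table 1 evaluates the two sufficient conditions for centered rows. The entries come directly from the formulas.

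**Table 1. Risk levels below which convexity is guaranteed**

| | $m=10$ | $m=50$ | $m=100$ |
|---|---|---|---|
| Radial argument, Proposition 2(a) | $2.3\times10^{-6}$ | $4.6\times10^{-24}$ | $6.3\times10^{-46}$ |
| Theorem 2, $\delta=1/2$ | $5.4\times10^{-5}$ | $5.4\times10^{-5}$ | $5.4\times10^{-5}$ |
| Theorem 2, $\delta=1/4$ | $8.1\times10^{-7}$ | $8.1\times10^{-7}$ | $8.1\times10^{-7}$ |

The new levels are in the range used in reliability design. We have not optimized the constants in (2), and they do not cover levels such as $\alpha=0.01$.

## 6. Conclusion

We have determined the order of the exponent in the worst-case convexity threshold for VaR constraints with a nonsingular Gaussian technology matrix and positive loss limits. The exponent is of order $(1+\kappa)^2/\delta$, uniformly in the number of rows and variables. Below this threshold, local optimality implies global optimality, and no conservative approximation is needed to obtain convexity. The best constants, the joint dependence on $m$ and $\delta$, and extensions to non-Gaussian data remain open.

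## Appendix. Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 1.** Smoothness follows from nonsingularity. Concavity is Ehrhard's inequality for the orthants $\{v:\max_jv_j\le y\}$. The union bound gives $\liminf_{y\to\infty}U(y)/y\ge(\max_j\mathrm{Var}\,V_j)^{-1/2}$, and concavity then gives the bound on $U'$. ∎

**Proof of Proposition 1.** The case $x=0$ is trivial. Otherwise write $c=c(x,\xi)$ and $J(y)=\Pr\{c>y\}=\bar\Phi(U(y))$. On $[\mathrm{VaR}_{1-\alpha}(c),\infty)$, the function $U$ is concave and nonnegative, so $J$ is convex there. By Jensen's inequality,

$$p(x)=J(0)\le J(\mathrm{CVaR}_{1-\alpha}(c))\le\mathrm E[J(c)\mid c>\mathrm{VaR}_{1-\alpha}(c)]=\alpha/2.\qquad∎$$

**Proof of Proposition 2.** Let $\Psi_k(v)=\Pr\{v\chi_k>1\}$, where $\chi_k$ has the chi distribution with $k$ degrees of freedom. For $v>0$, $\Psi_k'(v)$ is proportional to $v^{-k-1}e^{-1/(2v^2)}$. Hence $\Psi_k$ is nondecreasing, convex for $v\le(k+1)^{-1/2}$, and strictly concave beyond that point. If $N$ is positively homogeneous and $Z$ is standard normal in $\mathbb R^k$, then $\Pr\{N(Z)>1\}=\mathrm E\,\Psi_k(N(\Theta))$, where $\Theta$ is uniform on the unit sphere.

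(a) Along a segment with feasible endpoints, the losses can be written as $a_i(\tau)^TZ$, with $Z\in\mathbb R^{2m}$ and $a_i$ affine in $\tau$. Feasibility gives $\|a_i(\tau)\|\le(2m+1)^{-1/2}$ at the endpoints, and hence on the whole segment. Thus $\Psi_{2m}(\max_ia_i(\tau)^T\Theta)$ is convex in $\tau$, and so is $p$.

(b) Let $Z=(Z_0,\dots,Z_n)$, $t=\sqrt{n/8}$, and $\varepsilon=n^{-1/2}$. At $x=(1,\tau)$, take the $8n$ losses

$$\frac{aZ_0+bZ_j+a\tau(\varepsilon aZ_0-bZ_j)}{t},\qquad\frac{(1-\varepsilon)aZ_0+2bZ_j}{t},$$

where $a,b\in\{-1,1\}$ and $1\le j\le n$. Put $M=\max_{j\ge1}|Z_j|$. For $|\tau|\le1/2$, their maximum $N_\tau$ satisfies

$$tN_\tau=|Z_0|+M+(M-\varepsilon|Z_0|)^++\tau\,\mathrm{sgn}(Z_0)(\varepsilon|Z_0|-M)^+.$$

This is affine in $\tau$. At a unit vector $Z$ where the slope is nonzero, we have $|Z_0|>2^{-1/2}$, so $N_\tau\ge|Z_0|/(2t)>n^{-1/2}$. The function $\Psi_{n+1}$ is strictly concave in this range. Hence $p(1,\tau)$ is strictly concave in $\tau$, and it is even by symmetry. Therefore

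$$p(1,\pm\tfrac12)<p(1,0)\le8n\bar\Phi(t/\sqrt5)\le4ne^{-n/80}.$$

Choose $\alpha$ strictly between the first two values. Adding sufficiently small independent Gaussian noise to all coefficients makes the instance nonsingular and preserves the strict inequalities. ∎

### A.2. Proof of Lemma 2

We may assume $d\ge2$, by appending an independent centered column if necessary. Choose orthonormal vectors $e_i,e_i'$ such that $\Sigma_i^{1/2}x=\sigma_ie_i$ and $\Sigma_i^{1/2}u=\sigma_i(a_ie_i+\tilde b_ie_i')$. Let $(R_i,\tilde S_i)$ be the coordinates of $\Sigma_i^{-1/2}(\xi_i-\mu_i)$ along these vectors, and let $(o_i,\tilde o_i)$ be those of $\Sigma_i^{-1/2}\mu_i$. Then $o_i^2+\tilde o_i^2\le\omega_i^2$, and $\mathrm{Cov}(R,\tilde S)\succeq\delta I$.

We can therefore write, in distribution,

$$\tilde S_i=\sqrt{1-\delta/2}\,S_i+\sqrt{\delta/2}\,E_i,$$

with the $E_i$ as stated and $\mathrm{Cov}(R,S)\succeq\mathrm{diag}(\delta I,\gamma I)\succeq\gamma I$. Set $b_i=\tilde b_i\sqrt{1-\delta/2}$ and $o_i'=\tilde o_i/\sqrt{1-\delta/2}$. Finally, $(a_i,b_i)\ne0$ because $u\ne0$. ∎

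### A.3. Proof of Lemma 3

Let

$$P_i(\tau)=\iint\mathbf 1\{r+\tau Y_i(r,s)>t_i\}\,g_i(r,s)\,dr\,ds.$$

The cells are disjoint up to null sets, so $P(\tau,t)\ge\sum_iP_i(\tau)$. Equality holds at $\tau=0$, because on cell $i$ some row is violated if and only if row $i$ is. Hence $\partial_\tau^2P(0,t)\ge\sum_iP_i''(0)$.

For small $\tau$, the region defining $P_i$ is $\{r>r(\tau,s)\}$. At $\tau=0$, we have $\partial_\tau r=-Y_i(t_i,s)$ and $\partial_\tau^2r=2a_iY_i(t_i,s)$. Both $g_i$ and $\partial_rg_i$ are bounded by a multiple of $\phi(s)$, so we may differentiate under the integral:

$$P_i''(0)=-\int\partial_r(Y_i^2g_i)(t_i,s)\,ds.$$

With (3), this proves the first assertion.

By the chain rule,

$$T_i(w)=d_i-\sum_{j\ne i}B_{ij}\frac{w_j}{w_i},\qquad B_{ij}=\int Y_i(t_i,s)^2\,\partial_{q_j}G_i(t_i,s;t)\,ds,$$

where $d_i$ does not depend on $w$. The function $Y_i(t_i,s)=a_i/\sigma_i+b_i(s+o_i')$ is not identically zero, so $B_{ij}>0$. For large $\lambda$, the matrix with diagonal entries $\lambda-d_i$ and off-diagonal entries $B_{ij}$ is entrywise positive. By Perron's theorem, it has a positive eigenvector $w$. For this $w$, every $\lambda-T_i(w)$ equals the corresponding eigenvalue. ∎

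### A.4. Proof of Lemma 4

We drop the index $i$, so that $t$ now denotes the scalar $t_i$, and we write $Q,G$ for $Q_i,G_i$ at the original thresholds. Since $\bar\Phi(t)\le p(x)\le\bar\alpha$, we have $t\ge z\ge\sqrt{11}$ and $p(x)<0.001$.

Let $\nu(s)=g(t,s)/f(t)$, and let $\bar s$ be its mean. Write $Y=Y(t,s)$ and

$$\bar Y=\mathrm E_\nu Y,\qquad m_2=\mathrm E_\nu Y^2>0,\qquad k=2\bar Y/m_2.$$

*Step 1: Properties of $\nu$.* The density $\nu$ is log-concave. It is the conditional density of $S_i$ given $R_i=t$ and $R_j\le t_j$ for $j\ne i$. Since $\mathrm{Cov}(R,S)\succeq\gamma I$, the conditional law of $S_i$ given all of $R$ is normal with variance at least $\gamma$. Thus $\nu$ is a mixture of such normal densities, and

$$\mathrm{Var}_\nu(s)\ge\gamma,\qquad\sup\nu\le(2\pi\gamma)^{-1/2}. \tag{6}$$

In particular, $m_2\ge\bar Y^2+\gamma b^2\ge2\sqrt\gamma\,|\bar Yb|$, so

$$k^2b^2\le1/\gamma. \tag{7}$$

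A real log-concave variable with variance $V$ has third central moment at most $2V^{3/2}$ in absolute value (Bubeck and Eldan 2015, Lemma 2). With $V=\mathrm{Var}_\nu Y\le m_2$, this gives

$$\bar Y\,\mathrm E_\nu Y^3\ge3\bar Y^2V-2|\bar Y|V^{3/2}\ge-V^2/3\ge-m_2^2/3. \tag{8}$$

*Step 2: A lower bound for $H$.* By log-concavity, $Q\le Q(0,0)$ on a half-plane whose boundary contains the origin. Hence

$$1-p(x)\le\mathrm E\,Q(R_i,S_i)\le\tfrac12(1+Q(0,0)),$$

which implies $-\log Q(0,0)\le0.1$. Concavity of $\log Q$ and the bound $Q\le1$ then give $(r\partial_r+s\partial_s)\log Q\le0.1$. On the line $r=t$, it follows that

$$-t\,\partial_rG-s\,\partial_sG\ge(t^2+s^2-0.1)\,G.$$

Integrate in $s$, using (4), $G(t,s)=g(t,s)$, and $-\int s\,\partial_sG\,ds=f(t)$. Since $t^2\ge11$, we get

$$\frac{H}{f(t)}\ge\frac{t^2+\bar s^2-1.1}{t}\ge\frac{0.9t^2+\bar s^2}{t}. \tag{9}$$

*Step 3: The average slope across the line.* Let $\psi=-\log g$, and let $\mathrm E_*$ denote expectation in $s$ under the density $Y^2\nu/m_2$, with $r=t$. We have

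$$\int\partial_r(Y^2g)(t,s)\,ds=f(t)\big(2a\bar Y-m_2\,\mathrm E_*\partial_r\psi\big).$$

Therefore $T(w)\le0$ and (9) imply

$$m_2\,\mathrm E_*\partial_r\psi\le2a\bar Y-\gamma b^2(0.9t^2+\bar s^2)/t.$$

Substitute $a=\sigma\bar Y-\sigma b(\bar s+o')$ and maximize the right-hand side over $b$. The Cauchy–Schwarz inequality then gives

$$m_2\,\mathrm E_*\partial_r\psi\le\bar Y^2\Big[2\sigma+\frac{\sigma^2t}{\gamma}\,\frac{(\bar s+o')^2}{0.9t^2+\bar s^2}\Big]\le\frac{m_2}{t}\Big[2\sigma t+\frac{(\sigma t)^2}{\gamma}+\frac{\sigma^2o'^2}{0.9\gamma}\Big].$$

Recall that $1/\gamma=2/\delta-1$, $\sigma t=1-\sigma o$, and $o'^2/\gamma=2\tilde o^2/\delta$. Also, $\sigma^2(o^2+\tilde o^2)\le\kappa^2$ because $x\in D_\kappa$. Since $2\sigma t-(\sigma t)^2\le1$, the last bracket is at most

$$1+\frac{20}{9\delta}\big[(1-\sigma o)^2+\sigma^2\tilde o^2\big]\le1+\frac{20}{9}L.$$

Hence

$$\mathrm E_*\partial_r\psi\le A:=(1+20L/9)/z. \tag{10}$$

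*Step 4: Averaging the tangent inequality.* The function $\psi-(r^2+s^2)/2$ is convex. Thus, for $\ell\ge0$ and all $s,s'$,

$$\psi(t-\ell,s')\ge\psi(t,s)-\ell\,\partial_r\psi(t,s)+(s'-s)\,\partial_s\psi(t,s)+\frac{\ell^2+(s'-s)^2}{2}. \tag{11}$$

By (6), $\psi(t,s)\ge\log(\sqrt{2\pi\gamma}/f(t))$. Integration by parts, with $b(s'-s)=Y(t,s')-Y$, gives

$$\mathrm E_*[(s'-s)\,\partial_s\psi]=\frac{\mathrm E_\nu[2b(s'-s)Y-Y^2]}{m_2}=kY(t,s')-3.$$

Let $s_*=\mathrm E_*s$. By (8), $kY(t,s_*)=2\bar Y\,\mathrm E_\nu Y^3/m_2^2\ge-2/3$. We now apply $\mathrm E_*$ to (11), and use (10), Jensen's inequality, and $\ell^2/2-\ell A\ge-A^2/2$:

$$\psi(t-\ell,s')\ge\log\frac{\sqrt{2\pi\gamma}}{f(t)}-\frac{11}{3}-\frac{A^2}{2}+kb(s'-s_*)+\frac{(s'-s_*)^2}{2}.$$

Integrating $e^{-\psi}$ over $s'$ and using (7), we obtain

$$2\log\frac{f(t-\ell)}{f(t)}\le\frac{22}{3}+\log\frac1\gamma+\frac1\gamma+A^2.$$

Finally, $1/\gamma\le2L-1$, $\log(2L-1)\le L/2+0.14$, and

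$$A^2=\frac{(1+20L/9)^2}{7+4L}\le\frac59\Big(1+\frac{20L}{9}\Big).$$

The sum is at most $7.03+3.74L$. This is less than $7+4L=z^2$ because $L\ge1$. ∎

### A.5. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Fix $u\ne0$, and take the weights of Lemma 3, with common value $T_i(w)=\Lambda$. Since $u^T\nabla^2p(x)u\ge m\Lambda$, it suffices to show that $\Lambda>0$.

Suppose that $\Lambda\le0$. The density of $N$ is $f_N(y)=\sum_iw_if_i(t_i+w_iy)$. By Lemma 4,

$$f_N(y)<e^{z^2/2}f_N(0)\qquad\text{for all }y\le0. \tag{12}$$

Let $U(y)=\Phi^{-1}(\Pr\{N\le y\})$, so that $f_N=\phi(U)U'$. We have $U(0)=\Phi^{-1}(1-p(x))\ge z$, so the median $y_0$ of $N$ is negative. Lemma 1 gives $U'(y_0)\ge U'(0)$. Therefore

$$f_N(y_0)=\phi(0)U'(y_0)\ge\frac{\phi(0)}{\phi(U(0))}f_N(0)\ge e^{z^2/2}f_N(0),$$

which contradicts (12). ∎

**Proof of Theorem 2.** The function $p$ is continuous, $p(0)=0$, and $p(\lambda x)\le p(x)$ for $\lambda\in[0,1]$. Let $x,x'\in F$, and let $M(\lambda)$ be the maximum of $p$ on the segment $[\lambda x,\lambda x']\subset D_\kappa$.

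If $M(\lambda)\le\bar\alpha$, then $p$ is convex on this segment by Theorem 1. This remains true if the segment contains the origin, where $p$ attains its minimum. It follows that $M(\lambda)\le\alpha$. Thus the continuous function $M$ takes no value in $(\alpha,\bar\alpha]$. Since $M(0)=0$, we have $M(1)\le\alpha$, which proves part 1.

The function $\rho$ is nonnegative and positively homogeneous, and $\{\rho\le1\}=F$. It is therefore the gauge of a convex set, which proves part 2.

For part 3, the problem minimizes a convex function over the convex set $X\cap F$, so local minimizers are global. Let $x^*$ be a KKT point with multiplier $\lambda\ge0$, and let $x$ be feasible. If $\lambda=0$, then $x^*$ minimizes $h$ on $X$. Otherwise $p(x^*)=\alpha$, and

$$h(x)-h(x^*)\ge-\lambda\nabla p(x^*)^T(x-x^*)\ge\lambda\big(p(x^*)-p(x)\big)\ge0.\qquad∎$$

**Proof of Corollary 1.** For each $i$,

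$$\mathrm{VaR}_{1-\alpha}\big(\max_j\xi_j^Tx\big)\ge\mu_i^Tx+z_\alpha\sigma_i(x)\ge(z_\alpha-\omega_i)\sigma_i(x)\ge\omega_i\sigma_i(x).$$

Hence $\rho(x)=1+\mathrm{VaR}_{1-\alpha}(c(x,\xi))$ for $\kappa=1$, and also for $\kappa=0$ in the centered case. The convexity of $\rho$ in Theorem 2 does not depend on $X$, so the result follows. ∎

### A.6. Proof of Theorem 3

We construct a group of rows in $\mathbb R^2$ and an affine map $x(\beta,\zeta)$ with the following property. For fixed $\beta\in(0,1/2)$ and $\zeta\ge0$, the probability $q$ that some row of the group is violated satisfies

$$q(x(\beta,\zeta))/\bar\Phi(t)\to e^{-\zeta/\beta}\qquad\text{as }t\to\infty. \tag{13}$$

We use the fact that $\bar\Phi(t+D/t)/\bar\Phi(t)\to e^{-D}$ uniformly for bounded $D$. For $t\ge1$, this ratio is at most $e^{2\max(-D,0)}$.

*Family I.* The group is a single row with mean $(0,kt)$ and identity covariance, where $t/k\to0$. Put $y=1-\beta-\zeta/t^2$ and $x(\beta,\zeta)=(\beta/t,\,y/(kt))$. The safety margin is

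$$\frac{t(\beta+\zeta/t^2)}{\sqrt{\beta^2+y^2/k^2}}=t+\frac{\zeta/\beta+o(1)}{t},$$

so (13) holds.

*Family II.* Define $T$ by $n\bar\Phi(T)=1$, and let $k\ge1$. The group has the $n$ rows

$$(k-1)(-t,T)+\big(Z_0+\sqrt{\delta'}Z_j,\ Z_j'\big),\qquad j=1,\dots,n,$$

where all the $Z$ variables are independent standard normals. Put $\iota=\delta'T^2/t^2$, and suppose that $t/T$, $\iota$, and $\delta'T^2/k^2$ all tend to zero.

At $x=(\beta/t,\,(\beta+y/k)/T)$, the largest loss is distributed as

$$\frac{\beta Z_0}{t}+\Big(1-\frac1k\Big)y+\frac{JM}{T},\qquad J=\sqrt{\iota\beta^2+(\beta+y/k)^2},$$

where $M$ is the maximum of $n$ independent standard normals, independent of $Z_0$. For $y\ge0$, we have $0\le\partial_y^2J\le\iota/(k^2\beta)=o(t^{-2})$. Expanding at $y=0$ therefore gives, for bounded $y\ge0$,

$$(1-1/k)y+J=\lambda_0\beta+\lambda_1y+o(t^{-2}),$$

where $\lambda_0=\sqrt{1+\iota}\to1$ and $\lambda_1=1-1/k+1/(k\lambda_0)\to1$. Define $x(\beta,\zeta)$ by choosing $y$ so that $\lambda_0\beta+\lambda_1y=1-\beta-\zeta/t^2$. This map is affine, and $y\to1-2\beta>0$. With $W=t^2(M/T-1)$, we obtain

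$$q(x(\beta,\zeta))=\mathrm E\,\bar\Phi\Big(t+\frac{\zeta+o(1)-JW}{\beta t}\Big).$$

For $v\ge0$, the bound $\phi(r)/\bar\Phi(r)\ge r$ gives

$$\Pr\{T(M-T)>v\}\le e^{-v},\qquad\Pr\{T(M-T)\le-v\}\le\exp\big(-e^{v-v^2/(2T^2)}\big).$$

Since $W=(t/T)^2\,T(M-T)$, it follows that $W\to0$ in probability and that each exponential moment of $W^+$ is eventually bounded. Uniform integrability yields (13).

*Nonconvexity.* Take two independent copies of a group, acting on separate pairs of coordinates of $\mathbb R^4$. Let $x'=x(2/5,0)$ and $x''=x(1/25,1/25)$. By (13), $p/\bar\Phi(t)$ tends to $1+e^{-1}<1.5$ at both $(x',x'')$ and $(x'',x')$. At their midpoint it tends to $2e^{-1/11}>1.5$. Hence, eventually, both points are strictly feasible at level $\alpha=1.5\bar\Phi(t)$ and their midpoint is infeasible.

This holds along every parameter sequence with the stated limits. There is thus a universal $\varepsilon\in(0,1/4]$ such that it holds whenever $1/t$ and the other quantities required to vanish are at most $\varepsilon$. After decreasing $\varepsilon$, we also have $\sigma_i<1/t$ at both points, in both families. Fill the unused entries of each row with independent centered Gaussian noise that is small enough to preserve all these strict inequalities. Assumption 1 then holds with parameter $1$ in Family I and with parameter $\delta'/(1+\delta')$ in Family II.

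*Choice of parameters.* Given $\alpha$, define $t$ by $\alpha=1.5\bar\Phi(t)$. For small $c_0$, we have $t\ge1/\varepsilon$ and $t^2\le2\log(1/\alpha)\le2c_0L$.

If $\delta>\varepsilon^3/8$, then $t^2\le16c_0(1+\kappa)^2/\varepsilon^3$. For small $c_0$, this forces $\kappa\ge1$ and $t/\kappa\le\varepsilon$. Use Family I with $k=\kappa$. Then $\omega_i=\kappa t$, so both points lie in $D_\kappa$.

If $\delta\le\varepsilon^3/8$, use Family II with $\delta'=2\delta$, $k=1+\varepsilon\kappa/4$, and $n$ chosen so that $t/\varepsilon\le T\le2t/\varepsilon$. Then $\delta'/(1+\delta')\ge\delta$ and $\iota\le\varepsilon$. For small $c_0$, we also have $\delta'T^2/k^2\le256c_0/\varepsilon^4\le\varepsilon$. Finally, $\omega_i\le2(k-1)T\le\kappa t$, so both points again lie in $D_\kappa$. The rows are centered when $\kappa=0$. ∎

### A.7. Proof of Proposition 3

For $x\ne0$, Lemma 1 represents $\max_i\xi_i^Tx$, in distribution, as an increasing function of a standard normal variable with Lipschitz constant $\max_i\sigma_i(x)$. Hence each evaluation of $\rho_n$ has root mean squared error at most $\bar\sigma e_n$.

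The gauge $\rho$ is $C$-Lipschitz. Its average $\rho^\varepsilon$ over balls of radius $\varepsilon$ is convex and satisfies $\rho\le\rho^\varepsilon\le\rho+C\varepsilon$. Write the update in Step 1, before projection, as $x_k-\eta\hat g_k$. With exact evaluations, $\hat g_k$ would have norm at most $dC$ and, by the divergence theorem, conditional mean $\nabla\rho^\varepsilon(x_k)$. Sampling adds an error whose root mean square is at most $d\bar\sigma e_n/\varepsilon\le C\varepsilon/\Delta$. Thus $\mathrm E\|\hat g_k\|^2\le4d^2C^2$.

Let $x^*$ minimize $\rho$ on $X_v$. Nonexpansiveness of the projection gives

$$\frac1K\sum_{k<K}\mathrm E\big[\hat g_k^T(x_k-x^*)\big]\le\frac{\Delta^2}{2\eta K}+2\eta d^2C^2\le2C\varepsilon.$$

Replacing $\hat g_k$ by $\nabla\rho^\varepsilon(x_k)$ costs at most $C\varepsilon$. By convexity, $\mathrm E\rho^\varepsilon(\bar x)\le\rho^\varepsilon(x^*)+3C\varepsilon$, and the claim follows. ∎

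## References

Bubeck S, Eldan R (2015) The entropic barrier: A simple and optimal universal self-concordant barrier. *Proc. 28th Conf. Learning Theory*; full version arXiv:1412.1587.

Chen W, Sim M, Sun J, Teo C-P (2010) From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Oper. Res.* 58:470–485.

Ehrhard A (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* 53:281–301.

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, 385–394.

Guigues V, Henrion R (2017) Joint dynamic probabilistic constraints with projected linear decision rules. *Optim. Methods Software* 32; arXiv:1601.05238.

Henrion R, Strugarek C (2008) Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.* 41:263–276.

Hong LJ, Hu Z, Zhang L (2014) Conditional value-at-risk approximation to value-at-risk constrained programs: A remedy via Monte Carlo. *INFORMS J. Comput.* 26:385–400.

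Hong LJ, Yang Y, Zhang L (2011) Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Oper. Res.* 59:617–630.

Kataoka S (1963) A stochastic programming model. *Econometrica* 31:181–196.

Laguel Y, van Ackooij W, Malick J, Ramalho G (2021) On the convexity of level-sets of probability functions. arXiv:2102.04052.

Nemirovski A, Shapiro A (2006) Convex approximations of chance constrained programs. *SIAM J. Optim.* 17:969–996.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343.

Prékopa A (1974) Programming under probabilistic constraints with a random technology matrix. *Math. Operationsforsch. Statist.* 5:109–116.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *J. Risk* 2:21–41.

van Ackooij W, Malick J (2019) Eventual convexity of probability constraints with elliptical distributions. *Math. Programming* 175:1–27.

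Zhang H, Lisser A (2025) Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153.
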